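# The Computational Price of Probability Amplitudes in Density Estimation, under Average-Case Hardness Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a density on a finite set be a known nonnegative quadratic form in $n$ unknown amplitudes. With $m$ observations, global maximization of the likelihood gives squared Hellinger risk $n/m$, and known convex methods give $\min\{\sqrt{n/m},\,n^2/m\}$ in polynomial time, both up to logarithms. We show, under hardness assumptions, that this loss is unavoidable in the worst case over the quadratic forms.

Assume first that noisy 3-XOR with $k$ variables and $k^{1+\delta}$ equations is hard for some $\delta>0$. Then, for $m=n^{1+\gamma}$ with small $\gamma>0$, every polynomial-time estimator has risk at least a constant times $\sqrt{n/(m\log n)}$ for infinitely many $n$. This is sharp within a factor $\log n$. Assume instead the conjectured hardness of the noisy planted Boolean vector problem. Then $\min\{\sqrt{n/m},\,n^2/m\}$ is sharp within a factor $n^\varepsilon$, for every $\varepsilon>0$, every $\gamma>0$ and infinitely many $n$, even for the square of an expansion in orthonormal functions. In both results the estimator may return any density, inside or outside the model.

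**Introduction**

We wish to recover a density $f$ from independent observations $x_1,\dots,x_m$. Good and Gaskins [1] wrote $f$ as the square of a probability amplitude and expanded the amplitude in orthonormal functions,

$$f(x)=\Big(\sum_{i=1}^n c_i\varphi_i(x)\Big)^2,\qquad \sum_i c_i^2=1. \tag{1}$$

Tsai [2] kept the amplitudes but used nonnegative windows of unit mass,

$$f(x)=\sum_{i=1}^n c_i^2\varphi_i(x). \tag{2}$$

His reason was that the statistical theory of maximum likelihood is available, so that the real obstacle is optimization. For (2) this obstacle can be overcome, because the log-likelihood is concave in the weights $c_i^2$; see [3] for convergence rates. For (1) there can be many local maxima.

A difficult likelihood does not by itself make estimation difficult. One may abandon the likelihood, or leave the model, and hope to keep the same accuracy. We show that, under average-case hardness assumptions, this is impossible for general amplitude models. Theorem 1 records the upper bounds. Theorem 2, the main result, gives a nearly matching lower bound from noisy parity equations, for a model containing (1) and (2) and for sample sizes slightly above $n$. Theorem 3 treats (1) itself and all polynomial sample sizes, under a different assumption.

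**Matrix windows**

Let $\mathcal X$ be a finite set. Let $A(x)$, $x\in\mathcal X$, be real positive semidefinite $n\times n$ matrices whose sum $S$ is positive definite. We call them windows. Let

$$f_c(x)=\frac{c^TA(x)c}{c^TSc},\qquad c\in\mathbb R^n\setminus\{0\}. \tag{3}$$

A linear change of $c$ gives $S=I$, and we may then take $|c|=1$. Windows of rank one give (1), and diagonal windows give (2). In quantum language, (3) is the distribution of outcomes when a known measurement is applied to an unknown pure state. The points of $\mathcal X$ may also be regarded as the cells of a histogram.

An estimator receives the windows, as rational matrices, and $m$ observations from $f_c$. It returns a probability vector $\hat f$ on $\mathcal X$. It is *efficient* if it runs in randomized polynomial time. Let

$$H^2(f,g)=\sum_x\big(\sqrt{f(x)}-\sqrt{g(x)}\big)^2,\qquad \operatorname{Risk}(n,m)=\sup_{\mathcal X,A,c}\mathbb E\,H^2(\hat f,f_c). \tag{4}$$

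Let $\operatorname{Risk}_1(n,m)$ be the same supremum over windows of rank at most one. All windows in our lower bounds have descriptions of length polynomial in $n$. We write $a\asymp b$ when the ratio is bounded above and below by positive constants.

Gaps between statistical and efficient sample sizes have been derived from random constraint problems for sparse halfspaces [4] and tensor completion [5]. The closest analogue of our question is sparse regression with an arbitrary design. There the lower bound of [6] concerns estimators with sparse output, while [7] and [8] treat unrestricted output under a conjecture on negatively spiked covariance matrices. We follow these works in turning an estimator into a test.

Hardness of density estimation is known for Gaussian mixtures [9] and for distributions generated by quantum circuits [10]. Low-degree evidence for gaps in quantum learning is given in [11]. In (3), by contrast, every window is listed explicitly and consistent efficient estimation is possible, so the question is the rate. We know of no earlier determination of that rate.

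**The density matrix approach**

Take $S=I$. A density matrix is a matrix $\rho\succeq0$ of trace one. Replacing $cc^T$ by $\rho$ gives the convex model $f_\rho(x)=\operatorname{tr}(A(x)\rho)$. Let $D\le n^2$ be the dimension of the linear span of the windows.

The next theorem is not new in substance. Its proof uses the standard bracketing argument [12] and the quantum Soft-Bayes method of Lin, Hsu and Li [13].

**Theorem 1.** Let $n,m\ge2$. There is an absolute constant $C$ with the following properties.

(a) A global maximizer of the likelihood in (3) has risk at most $Cn\log(mn)/m$.

(b) There is an efficient estimator with risk at most

$$C\min\Big\{\sqrt{\frac{n\log n}{m}},\ \frac{D\log(mn)}m\Big\}. \tag{5}$$

**Proof.** Let $f=f_c$ be the true density. Let $\mathcal F$ be either the model (3), with $d=n$, or the convex model, with $d=D$. Take a net of the unit sphere in the first case. In the second, take a net of the projection of the density matrices onto the span of the windows.

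Since $|\operatorname{tr}(AZ)|\le\operatorname{tr}A\,\|Z\|_F$, we obtain $\mathcal N\subset\mathcal F$ with $\log|\mathcal N|\le Cd\log(mn)$ such that every $g\in\mathcal F$ satisfies

$$g\le\bar g:=g_0+\frac{\operatorname{tr}A}{nm^2}$$

for some $g_0\in\mathcal N$. As $\sum(\bar g-g)=m^{-2}$, the Cauchy–Schwarz inequality gives

$$\sum\sqrt{\bar gf}\le1-\tfrac12H^2(g,f)+\tfrac1m.$$

Apply Markov's inequality to $\prod_j\sqrt{\bar g(x_j)/f(x_j)}$. The probability that some $g$ with $H^2(g,f)\ge t$ has likelihood at least $e^{-1}$ times that of $f$ is at most $|\mathcal N|e^{3/2-mt/2}$. Integrating over $t$, we find that any maximizer of the log-likelihood up to an additive error 1 has risk at most $Cd\log(mn)/m$. This proves (a).

In the convex model such a maximizer can be found efficiently. Restricting to $\rho\succeq I/(4mn)$ loses at most $1/3$ in log-likelihood and leaves a concave problem with polynomially bounded gradient.

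For the other bound, let $\eta=\sqrt{\log n/(mn)}$ and $W_1=I/n$. Define

$$\rho_j=\frac{W_j}{\operatorname{tr}W_j},\qquad Z_j=\frac{A(x_j)}{f_{\rho_j}(x_j)},\qquad \log W_{j+1}=\log W_j+\log\frac{I+\eta Z_j}{1+\eta}.$$

The Golden–Thompson inequality, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, gives $\operatorname{tr}W_{j+1}\le\operatorname{tr}W_j$. Hence $\log W_{m+1}\preceq0$ and $\det W_{m+1}\le n^{-n}$. It follows that

$$\sum_jc^T\log(I+\eta Z_j)c\le\log n+m\eta,\qquad \sum_j\log\det(I+\eta Z_j)\le mn\eta.$$

Let $r_j=c^TZ_jc$ and $s_j=1+\eta\|Z_j\|$. We have $\log(I+\eta Z_j)\succeq\eta Z_j/s_j$ and $s_j\le\det(I+\eta Z_j)$. Since $\log r_j\le r_j/s_j-1+\log s_j$,

$$\sum_j\log r_j\le\frac{\log n}\eta+mn\eta=2\sqrt{mn\log n}.$$

Given the earlier observations, the mean of $\log r_j$ is the Kullback–Leibler divergence $\mathrm{KL}(f\|f_{\rho_j})$. This divergence is convex and dominates $H^2$. So $\hat f=m^{-1}\sum_jf_{\rho_j}$ has risk at most $2\sqrt{n\log n/m}$. Polynomially many digits suffice in these computations. We use whichever estimator has the smaller bound. ∎

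**Estimation of hidden signs**

Both lower bounds use densities close to the uniform one. Let $\mathcal X=[N]\times\{\pm1\}$, where $[N]=\{1,\dots,N\}$. For $\theta\in\{\pm1\}^N$ and $\Lambda\ge2$, let

$$g_\theta(e,s)=\frac1{2N}\Big(1+\frac{s\theta_e}\Lambda\Big). \tag{6}$$

An estimate $\hat f$ gives a guess of each sign: $\hat\theta_e=1$ if $\hat f(e,1)\ge\hat f(e,-1)$, and $\hat\theta_e=-1$ otherwise.

**Lemma 1.** Let $\theta$ be uniform, and let the windows be random and possibly dependent on $\theta$. Given both, draw $m$ independent observations from $g_\theta$ and run an estimator.

(a) Consider a sequence of such experiments. Suppose that, with probability $1-o(1)$, the model (3) contains a density $f_c$ with $H^2(f_c,g_\theta)\le\tau$, where $(m+\Lambda^2)\tau\to0$. Suppose also that the estimator has risk at most $1/(64\Lambda^2)$ on those windows. Then the expected fraction of wrong signs is at most $1/8+o(1)$.

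(b) Fix $e$. Suppose that the conditional laws of the windows, for any two values of $\theta$ differing only at $e$, have divergence at most $\alpha$. If

$$\frac{3m}{N\Lambda^2}+\alpha\le\frac18, \tag{7}$$

then $\mathbb P(\hat\theta_e\ne\theta_e)\ge3/8$.

**Proof.** If $\hat\theta_e$ is wrong, the two points $(e,\pm1)$ contribute at least

$$\tfrac12\Big(\sqrt{g_\theta(e,1)}-\sqrt{g_\theta(e,-1)}\Big)^2\ge\frac1{4N\Lambda^2}$$

to $H^2(\hat f,g_\theta)$. So the fraction of wrong signs is at most $8\Lambda^2(H^2(\hat f,f_c)+\tau)$. For a sample from $f_c$, its expectation is at most $1/8+o(1)$. The laws of samples from $f_c$ and from $g_\theta$ differ in total variation by at most $\sqrt{m\tau}$. This proves (a).

When $\theta_e$ is reversed, the two laws of one observation have divergence

$$\frac1{N\Lambda}\log\frac{\Lambda+1}{\Lambda-1}\le\frac3{N\Lambda^2}.$$

By (7) and Pinsker's inequality, the two laws of the whole input differ in total variation by at most $1/4$. Any guess is therefore wrong with probability at least $3/8$. ∎

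We thus need windows whose model nearly contains $g_\theta$, although an efficient observer cannot tell them from windows carrying little information about $\theta$. The number $N$ of signs must be much larger than the number $n$ of amplitudes.

**The parity hypothesis and the main theorem**

A 3-XOR instance on $k$ variables consists of $\lceil k^{1+\delta}\rceil$ equations $(i,a,a',y)$. The triples $(i,a,a')$ are independent and uniform among ordered triples of distinct elements of $[k]$. In the *null* case the $y$ are independent uniform signs. In the *planted* case there is a uniform secret $\xi\in\{\pm1\}^k$, and

$$y=\xi_i\xi_a\xi_{a'}\nu, \tag{8}$$

where the noise signs $\nu$ are independent with mean $\beta$. The *advantage* of a test is its probability of acceptance in the planted case minus that in the null case.

**Hypothesis X.** There are rational numbers $\delta\in(0,1/2)$ and $\beta\in(0,1)$ such that no randomized polynomial-time test has advantage at least $1/5$ for all large $k$.

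This is a standard form of the sparse noisy parity assumption; see [14], [15], [16]. The known efficient methods need about $k^{3/2}$ equations.

**Theorem 2.** Assume Hypothesis X. There is $\kappa=\kappa(\delta,\beta)>0$ with the following property. Let $\gamma\in(0,\delta/16]$ be rational and let $m=\lceil n^{1+\gamma}\rceil$. For every efficient estimator,

$$\operatorname{Risk}(n,m)\ge\kappa\sqrt{\frac n{m\log n}} \tag{9}$$

for infinitely many $n$.

**Remark 1.** *The proof rests on two facts. First, many equations (8) with the same $i$ can hide a number $\mu$ in a quadratic form whose value at $\xi$ is close to $\xi_i\mu$. We may choose $\mu$, but we must do so without knowing $\xi_i$. Thus we can hide a fair bet. Second, a short sequence of fair bets can change any matrix into a matrix of rank one, whose entries are quadratic in few amplitudes. The approximation errors are removed by repeating the construction.*

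**The hiding procedures**

Let $k$ be large. From here to the end of the proof, constants depend only on $\delta$ and $\beta$. Let $b=2^l$ be the least power of two with $b^2\lceil\log_2k\rceil\ge(kb)^\gamma$. Let

$$R=\lceil16/\delta\rceil,\quad T=\lceil k^{\delta/2}\rceil,\quad n=4Rkb,\quad m=\lceil n^{1+\gamma}\rceil,\quad N=kb^2. \tag{10}$$

Then $2\le b\le k^{\delta/16}$ and $m/n\asymp b^2\log k$. Consequently

$$m=o(k^2),\qquad \frac mN\asymp b\log k,\qquad \sqrt{\frac n{m\log n}}\asymp\frac1{b\log k}. \tag{11}$$

Write an index $e\in[N]$ as $(i,p,q)$, with $i\in[k]$ and $p,q\in\{0,1\}^l$. An array indexed by $e$ is then a list of $k$ matrices of order $b$.

A *table* consists of $T$ equations for each $e=(i,p,q)$, all with first index $i$. Their other indices are drawn independently and uniformly, subject to distinctness. A table is planted or null according to the law of its signs.

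Let $\Pi_j$ be the permutation matrix of order $b$ that reverses bit $j$. For any signs $\chi_1,\dots,\chi_l$,

$$\prod_{j=1}^l(I+\chi_j\Pi_j)=hh^T,\qquad h=\bigotimes_{j=1}^l\binom1{\chi_j}. \tag{12}$$

Let $\sigma_r=k^{-(r-1)\delta/8}$. For $1\le r\le R$ and $0\le j\le l$, let $w_{r,j}$ be the least integral power of two that is at least

$$4\sqrt{2^j\log k}\quad\text{if }r=1,\qquad 2^j\sigma_r\quad\text{if }r\ge2. \tag{13}$$

These scales are not random.

**Step (i).** *Draw $\theta$ uniformly and set $\Theta^1=\theta$.*

**Step (ii).** *For $r=1,\dots,R$, set $M^{r,0}=\Theta^r$ and carry out Steps (a), (b) and (c) below for $j=1,\dots,l$. At the end of round $r$, set*

$$\Theta^{r+1}_e=\Theta^r_e-M^{r,l}_e+\sum_{j=1}^lQ^{r,j}_e(\xi^{r,j}). \tag{14}$$

**Step (iii).** *Publish the quadratic forms $Q^{r,j}_e$, by listing the indices and signs of their terms.*

The inner procedure, which we call stage $(r,j)$, is as follows.

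**Step (a).** *For each $e=(i,p,q)$, let $\mu^{r,j}_e=(M^{r,j-1}_i\Pi_j)_{pq}$. Draw independent signs $\omega_1,\dots,\omega_T$ with mean $\mu^{r,j}_e/w_{r,j}$. If this number lies outside $[-1,1]$, use mean zero.*

**Step (b).** *Draw a fresh planted table with secret $\xi^{r,j}$. If $(i,a_t,a_t',y_t)$, $t\le T$, are the equations belonging to $e$, define*

$$Q^{r,j}_e(z)=\frac{w_{r,j}}{\beta T}\sum_{t=1}^T\omega_ty_t\,z_{a_t}z_{a_t'},\qquad z\in\mathbb R^k. \tag{15}$$

**Step (c).** *For each $i$, set $M^{r,j}_i=M^{r,j-1}_i(I+\xi^{r,j}_i\Pi_j)$.*

**Remark 2.** *Step (a) uses only $\theta$ and the earlier stages. Formula (15) can then be evaluated without the secret of the current table. Only the products $\omega_ty_t$ are published.*

We now define the windows. The amplitude vector $c$ consists of vectors $z^{r,j}\in\mathbb R^k$ and $u^r_i,\bar u^r_i,v^r_i\in\mathbb R^b$. These have $Rk(l+3b)\le n$ coordinates, and we add dummy coordinates to reach $n$. Let $n_0=Rk(l+2b)$ and $\Lambda_1=\lceil\sqrt{24m/N}\rceil$. For $e=(i,p,q)$, let

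$$P_e(c)=\sum_{r=1}^R\Big[w_{r,l}\,u^r_{ip}v^r_{iq}-\sum_{j=1}^lQ^{r,j}_e(z^{r,j})\Big]. \tag{16}$$

Let $\bar Q^{r,j}_e$ be obtained from (15) by replacing each term $\omega_ty_tz_{a_t}z_{a_t'}$ with $z_{a_t}^2+z_{a_t'}^2$. Let

$$B_e(c)=\frac{\Lambda_1}{n_0}|c|^2+\sum_{r=1}^R\Big[w_{r,l}\big((u^r_{ip})^2+(\bar u^r_{ip})^2+(v^r_{iq})^2\big)+\sum_{j=1}^l\bar Q^{r,j}_e(z^{r,j})\Big]. \tag{17}$$

The windows are the symmetric matrices given by

$$c^TA(e,s)c=B_e(c)+sP_e(c),\qquad s=\pm1. \tag{18}$$

They are rational and positive definite, whatever the published signs may be. They depend only on the published data. Finally, let

$$\Lambda=\Lambda_1+2\sum_{r=1}^R\Big(w_{r,l}+\frac1\beta\sum_{j=1}^lw_{r,j}\Big). \tag{19}$$

The term $r=1$ is $O(\sqrt{b\log k})$. Each later term is $O(b\sigma_r)=O(1)$. So (11) gives

$$24m/N\le\Lambda^2\le Cb\log k. \tag{20}$$

**The constructive proof of the lower bound**

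Lemma 2 controls the errors of the procedures. Lemma 3 uses it to find an amplitude for $g_\theta$. Lemma 4 supplies the independent tables needed in the final test.

**Lemma 2.** With probability $1-o(1)$, for all indices,

$$|M^{r,j}_e|\le w_{r,j},\qquad |\Theta^r_e|\le\sigma_r. \tag{21}$$

In particular, $|\Theta^{R+1}_e|\le k^{-2}$.

**Proof.** Each entry of $M^{r,j}_i$ is a signed sum of $2^j$ distinct entries of one row of $\Theta^r_i$. The signs are products of secret bits. For $r=1$ they are independent of $\theta$. By Hoeffding's inequality, each bound $|M^{1,j}_e|\le w_{1,j}$ fails with probability at most $2k^{-8}$.

From (8) and (15),

$$Q^{r,j}_e(\xi^{r,j})=\xi^{r,j}_i\,\frac{w_{r,j}}{\beta T}\sum_t\omega_t\nu_t.$$

Given $\theta$ and the earlier stages, the signs $\omega_t\nu_t$ are independent. Their average is within $4\sqrt{\log k/T}$ of its mean, except with probability $2k^{-8}$. There are $O(NRl)=o(k^2)$ exceptional events in all. Suppose that none occurs. Whenever $|\mu^{r,j}_e|\le w_{r,j}$, we then have

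$$\big|Q^{r,j}_e(\xi^{r,j})-\xi^{r,j}_i\mu^{r,j}_e\big|\le\frac{4w_{r,j}}\beta\sqrt{\frac{\log k}T}. \tag{22}$$

We use induction on $r$, starting from $|\Theta^1_e|=1=\sigma_1$. Suppose that $|\Theta^r_e|\le\sigma_r$ for all $e$. The bound on $M^{r,j}$ has been shown for $r=1$, and follows from the triangle inequality for $r\ge2$. Hence $|\mu^{r,j}_e|\le w_{r,j-1}\le w_{r,j}$.

Step (c) gives $M^{r,l}_e=\Theta^r_e+\sum_j\xi^{r,j}_i\mu^{r,j}_e$. Substituting this into (14), we get

$$\Theta^{r+1}_e=\sum_j\big(Q^{r,j}_e(\xi^{r,j})-\xi^{r,j}_i\mu^{r,j}_e\big).$$

In every round $\sum_jw_{r,j}\le Cb\sigma_r\sqrt{\log k}$. By (22), for large $k$,

$$|\Theta^{r+1}_e|\le\frac{Cb\log k}{\sqrt T}\,\sigma_r\le Ck^{-3\delta/16}(\log k)\,\sigma_r\le\sigma_{r+1}.$$

This completes the induction. Finally, $R\delta/8\ge2$ gives $\sigma_{R+1}\le k^{-2}$. ∎

**Lemma 3.** If (21) holds, the model with windows (18) contains a density $f_c$ with $H^2(f_c,g_\theta)\le k^{-2}$.

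**Proof.** By (12), $M^{r,l}_i=(\Theta^r_ih^r_i)(h^r_i)^T$ for a vector $h^r_i$ of signs. Set the dummy coordinates to zero, and take

$$z^{r,j}=\xi^{r,j},\qquad v^r_i=h^r_i,\qquad u^r_i=\frac{\Theta^r_ih^r_i}{w_{r,l}},\qquad \bar u^r_{ip}=\sqrt{1-(u^r_{ip})^2}.$$

The square roots are real by (21). We have $|c|^2=n_0$, so (17) and (19) give $B_e(c)=\Lambda$ for every $e$. By (14) and (16),

$$P_e(c)=\sum_r(\Theta^r_e-\Theta^{r+1}_e)=\theta_e-\Theta^{R+1}_e. \tag{23}$$

Therefore $f_c(e,s)=(1+sP_e(c)/\Lambda)/(2N)$, and $H^2(f_c,g_\theta)\le\sum|f_c-g_\theta|\le k^{-2}$. ∎

**Lemma 4.** From one 3-XOR instance we can efficiently produce $J=\lfloor k^{\delta/4}\rfloor$ tables with the following joint law, up to $o(1)$ in total variation. A null instance gives independent null tables. A planted instance gives independent planted tables with independent uniform secrets.

**Proof.** We need $Jb^2T=O(k^{7\delta/8})$ equations for each first index. The number available is binomial with mean at least $k^\delta$. By Chernoff's inequality, there are enough for all indices with probability $1-o(1)$. Assign them in order of appearance, using only their first indices.

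For each table, draw an independent uniform $\zeta\in\{\pm1\}^k$ and multiply each $y$ by $\zeta_i\zeta_a\zeta_{a'}$. This preserves the null law. In the planted case it replaces the secret by $(\xi_i\zeta_i)_i$, and these new secrets are independent and uniform. ∎

**Proof of Theorem 2.** Suppose that an efficient estimator violates (9) for all large $n$. If $\kappa$ is small enough, (11) and (20) show that its risk at the parameters (10) is at most $1/(64\Lambda^2)$.

Number the $L=Rl=O(\log k)$ stages in the order in which they are run. For $0\le t\le L$, define experiment $t$ as follows. Draw $\theta$ and run the first $t$ stages as prescribed. At each later stage, publish the indices and signs of a fresh null table. Form the windows (18), draw $m$ observations from $g_\theta$, and run the estimator. Choose $e$ uniformly and accept if $\hat\theta_e=\theta_e$. Let $\pi_t$ be the probability of acceptance.

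In experiment $L$, Lemmas 2 and 3 allow us to apply Lemma 1(a) with $\tau=k^{-2}$. In experiment 0, the windows are independent of $\theta$, so (20) allows us to apply Lemma 1(b) with $\alpha=0$. Hence

$$\pi_L\ge\tfrac78-o(1),\qquad \pi_0\le\tfrac58. \tag{24}$$

Suppose now that we are given one table of unknown type. Choose $t\in[L]$ uniformly. Draw $\theta$ and run the first $t-1$ stages with planted tables of our own, whose secrets we know. At stage $t$, perform Step (a) and use the given table in (15). By Remark 2, this does not require its secret. Use null tables at the later stages, and finish as above.

If the given table is planted, we have performed experiment $t$. If it is null, the published products at stage $t$ are uniform and independent of $\theta$, the indices and the other stages. We have then performed experiment $t-1$. Thus this efficient test has advantage

$$\frac1L\sum_{t=1}^L(\pi_t-\pi_{t-1})=\frac{\pi_L-\pi_0}L\ge\frac1{5L}$$

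for large $k$.

Given a 3-XOR instance, apply the test independently to the $J$ tables of Lemma 4. Apply it also to $J$ null tables of our own. Accept the instance if the first acceptance frequency exceeds the second by more than $1/(10L)$. Since $J/L^2\to\infty$, Hoeffding's inequality shows that the advantage tends to one. This contradicts Hypothesis X. ∎

**The theorem for orthonormal functions**

The windows (18) have full rank. To treat (1), we use a continuous detection problem. We observe $2\lceil d^{2-\varepsilon}\rceil$ vectors in $\mathbb R^d$. In the null case they are independent standard Gaussian vectors. In the planted case there is one uniform unit vector $u$, and each observation is

$$(I-uu^T)G+(\chi+d^{-p}\zeta)u. \tag{25}$$

Here $G\sim N(0,I_d)$, $\zeta\sim N(0,1)$ and the uniform sign $\chi$ are drawn independently for each observation. Real numbers are supplied to polynomially many digits.

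**Hypothesis P.** For every rational $\varepsilon\in(0,1)$ and every integer $p\ge1$, no randomized polynomial-time test has advantage at least $1/5$ for all large $d$.

This is the noisy planted Boolean vector problem. Evidence for the threshold $d^2$ is given in [17] and [18]. The inverse-polynomial noise matters, because lattice reduction solves the noiseless problem [19].

**Theorem 3.** Assume Hypothesis P. Let $\gamma>0$ be rational, let $\varepsilon>0$, and let $m=\lceil n^{1+\gamma}\rceil$. For every efficient estimator,

$$\operatorname{Risk}_1(n,m)\ge n^{-\varepsilon}\min\Big\{\sqrt{\frac nm},\ \frac{n^2}m\Big\} \tag{26}$$

for infinitely many $n$.

**Proof.** We may assume that $\varepsilon<1$ is rational. We use Hypothesis P with $\varepsilon/2$. Given $d$, let

$$K=\lceil d^{2/\gamma-1}\rceil,\quad n=Kd,\quad N=K\lceil d^{2-\varepsilon/2}\rceil,\quad \Lambda=\big\lceil\sqrt{24(d+m/N)}\,\big\rceil.$$

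Then $d\asymp\min\{n,\sqrt{m/n}\}$. In particular $d=O(m/N)$, and

$$\Lambda^{-2}\asymp d^{-\varepsilon/2}\,\frac{nd}m\asymp d^{-\varepsilon/2}\min\Big\{\sqrt{\frac nm},\frac{n^2}m\Big\}.$$

If (26) fails for all large $n$, the risk for windows of rank at most one is therefore at most $1/(64\Lambda^2)$ for all large $d$. Since $m$ is polynomial in $d$, we can fix $p$ with $d^{-p}\le m^{-2}$.

Divide $\mathbb R^n$ and $[N]$ into $K$ equal blocks. Assign the given instance to a uniformly chosen block, and generate independent planted instances for the others. This supplies one vector $a_{e,s}\in\mathbb R^d$ for each $(e,s)$. Draw $\theta$ uniformly and let

$$\varphi(e,s)=\sqrt{1+s\theta_e/\Lambda}\;a_{e,s}, \tag{27}$$

placed in its block of $\mathbb R^n$. Round its coordinates to multiples of $m^{-3}$ and use the windows $\varphi\varphi^T$. Polynomial precision reproduces this rounding with probability $1-o(1)$.

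Run the estimator on $m$ observations from $g_\theta$. Choose $e$ uniformly in the block of the given instance, and accept if $\hat\theta_e=\theta_e$. In both cases the windows have a positive definite sum with probability $1-o(1)$. Indeed, given the hidden directions, each block comes from far more than $d$ independent subgaussian vectors with covariance close to $I_d$. We reject if the sum is singular.

In the planted case, let $c$ be the concatenation of the $K$ hidden unit vectors. With probability $1-o(1)$, uniformly in $(e,s)$,

$$(\varphi(e,s)^Tc)^2=(1+s\theta_e/\Lambda)(1+O(1/m)).$$

Hence $H^2(f_c,g_\theta)=O(m^{-2})$. The chosen block is independent of $\theta$ and of the input of the estimator. By Lemma 1(a), we accept with probability at least $7/8-o(1)$.

In the null case, condition on the chosen block and on $e$. Reversing $\theta_e$ exchanges the covariances $(1\pm1/\Lambda)I_d$ of two independent Gaussian vectors in (27), and affects no other window. The divergence is $2d/(\Lambda^2-1)\le3d/\Lambda^2$, and rounding cannot increase it. Condition (7) holds by the choice of $\Lambda$. By Lemma 1(b), we accept with probability at most $5/8+o(1)$.

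The advantage is at least $1/4-o(1)$, which contradicts Hypothesis P. ∎

**Examples**

Example 1. The Bernstein and B-spline windows of [2], taken on a finite grid, are diagonal. Thus $D\le n$, and (5) gives the efficient rate $n/m$ up to a logarithm.

Example 2. Let the functions in (1) be polynomials of degree less than $n$ in one variable. Their products span at most $2n-1$ dimensions, so the same rate is attained efficiently.

Example 3. For arbitrary orthonormal functions and $m=n^2$, global maximum likelihood has risk $O(\log n/n)$. Under Hypothesis P, no efficient estimator can guarantee $O(n^{-1/2-\varepsilon})$ for any $\varepsilon>0$. The exponent $1/2$ is attained by (5), up to a logarithm.

**Discussion and conclusion**

Under Hypothesis X, no efficient estimator for the general model (3) has risk bounded by $(n/m)^a$ times a power of $\log(mn)$ with $a>1/2$. The exponent $1/2$ is attainable efficiently, and the exponent 1 is attainable with unlimited computation. So the optimization difficulty emphasized in [2] costs observations even when one is free to change the method.

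The construction also applies to rank-one matrix regression. Suppose that we observe $P_e(c)$ plus independent standard Gaussian noise, where the forms $P_e$ are known. Under Hypothesis X, no efficient estimator of $(P_e(c))_e$ has expected total squared error $O(n^{1+\gamma/4})$ for all forms and all $c$, with $\gamma$ as in Theorem 2. To see this, supply the forms (16) and the observations $\theta_e+N(0,1)$ in the experiments above. Since $n^{1+\gamma/4}=o(N)$, identity (23) gives $\pi_L\to1$. On the other hand, $\pi_0\le\mathbb P(N(0,1)>-1)<0.85$. The same amplification gives a contradiction.

Several ingredients come from earlier work. Replacing one stage at a time is the hybrid argument of cryptography, and Lemma 1(b) is Assouad's argument. Storing a correction as a low-rank product, so that it can be decoded in degree two, is an idea of Jain, Lin and Sahai [20], who work over finite fields. The new step is to reach such a product through hidden fair bets over the real numbers. The product has entries of size about $\sqrt b$ and saves a factor $b$ in the number of parameters. This balance produces the sharp exponent.

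Both lower bounds are conditional and concern the worst choice of windows. Examples 1 and 2 show that familiar windows can be much better. We have not derived (26) from Hypothesis X, either for rank-one windows or for large $\gamma$. The factor $\log n$ between (5) and (9) also remains.

**References**

[1] I. J. Good and R. A. Gaskins, "Nonparametric roughness penalties for probability densities," Biometrika 58 (1971), pp. 255–277.

[2] Y.-S. Tsai, "Application of quantum theory to super-parametric density estimation," arXiv:0710.0436 (2007).

[3] C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework," arXiv:2610.16335 (2026).

[4] A. Daniely, N. Linial and S. Shalev-Shwartz, "More data speeds up training time in learning halfspaces over sparse vectors," NIPS (2013).

[5] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," COLT (2016).

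[6] Y. Zhang, M. J. Wainwright and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," COLT (2014).

[7] R.-D. Buhai, J. Ding and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," COLT (2024).

[8] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, "Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps," COLT (2024).

[9] J. Bruna, O. Regev, M. J. Song and Y. Tang, "Continuous LWE," STOC (2021).

[10] T. Hiroka, M.-H. Hsieh and T. Morimae, "Hardness of quantum distribution learning and quantum cryptography," arXiv:2507.01292 (2025).

[11] S. Chen, W. Gong, J. Haferkamp and Y. Quek, "Information-computation gaps in quantum learning via low-degree likelihood," arXiv:2505.22743 (2025).

[12] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," Annals of Statistics 23 (1995), pp. 339–362.

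[13] C.-M. Lin, Y.-M. Hsu and Y.-H. Li, "Maximum-likelihood quantum state tomography by Soft-Bayes," arXiv:2012.15498.

[14] U. Feige, "Relations between average case complexity and approximation complexity," STOC (2002).

[15] M. Alekhnovich, "More on average case vs approximation complexity," FOCS (2003).

[16] B. Applebaum, B. Barak and A. Wigderson, "Public-key cryptography from different assumptions," STOC (2010).

[17] D. Davis, M. Díaz and K. Wang, "Clustering a mixture of Gaussians with unknown covariance," arXiv:2110.01602.

[18] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081.

[19] I. Zadik, M. J. Song, A. S. Wein and J. Bruna, "Lattice-based methods surpass sum-of-squares in clustering," COLT (2022).

[20] A. Jain, H. Lin and A. Sahai, "Indistinguishability obfuscation from well-founded assumptions," STOC (2021).
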